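# Sharp Global Optimality for Group Dual Principal Component Pursuit, with Applications to Random Mismatches

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study group Dual Principal Component Pursuit (DPCP), an ℓ₁ method for estimating nullspaces, and hence homographies, from N inliers and M outliers. We weaken the global optimality condition of Ding et al., remove its general position hypothesis and its codimension factor, and extend it to noisy inliers. Apart from the case of equality, the new condition is the best possible given upper bounds on its two outlier statistics. We then treat two-view homographic embeddings, whose analysis was left open. For bounded non-degenerate distributions, with mismatches that pair independent points, DPCP has a sharp threshold at a finite ratio M/N. Balancing the matrix of residuals removes this barrier: for well-spread image points, a well-conditioned homography and randomly paired mismatches, the global solutions of the balanced problem tolerate order N² mismatches with high probability. No estimator with the same stability to noise tolerates a larger order.*

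## 1. Introduction

Two images of a plane, or two images taken by a rotating camera, are related by a homography [2]. The point correspondences from which it is estimated usually include mismatches, and the traditional remedy is RANSAC [3]. Since every correspondence imposes linear equations on the unknown model, one can instead look for a subspace that contains the coefficient vectors of the correct equations.

Dual Principal Component Pursuit (DPCP) [4] does this by non-convex ℓ₁ minimization. Lerman and Zhang [5] showed that such objectives withstand any fixed ratio of spherically distributed outliers, given enough data. Zhu et al. [6] gave a deterministic global optimality condition for a single normal vector and deduced that $N$ inliers tolerate order $N^2$ spherically distributed outliers. This was extended to a whole basis of normals in [7]. Related conditions control the local landscape [8] and the convergence of reweighted least squares [9].

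Ding et al. [1] applied a group version of DPCP to homography estimation. They proved a global optimality theorem for it [1, Proposition 3] and left open how its condition behaves for homographic embeddings. The spherical theory does not settle this, since the embedding of a random mismatch is a tensor product.

In this paper we first determine exactly when coplanar points produce the trifocal nullspace used in [1] (§2). We then replace the condition of [1] by a weaker one, valid for arbitrary data, and prove that it cannot be weakened further in terms of the same statistics (§3). Next we answer the open question for two views: with non-degenerate random mismatches, group-DPCP tolerates only order $N$ outliers (§4.1). For well-spread points and well-conditioned homographies, a reweighted objective restores the order $N^2$ with no knowledge of the distribution of the points (§4.2). This order is optimal among estimators that are equally stable to noise (§4.3). All optimization results concern global solutions, as does the theorem of [1].

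## 2. Geometry: embeddings and their nullspaces

**Two views.** The *homographic* embedding $X(x,x')$ of a correspondence $x\leftrightarrow x'$ is defined by
$$X(x,x')^\top\operatorname{vec}(A)=\Psi(x')Ax,$$
where $\Psi(x')$ is the cross product matrix $[x']_\times$ or its first two rows. The *epipolar* embedding represents the functional $F\mapsto x'^\top Fx$. If $x'\sim Hx$ with $H$ invertible, these are annihilated by $\mathbb RH$ and by $\mathscr F_H=\{[v]_\times H: v\in\mathbb R^3\}$, respectively.

A recovery guarantee needs the nullspace of the inliers to be no larger than this. The epipolar equations read $x_i^\top H^\top Fx_i=0$, so their nullspace is $\mathscr F_H$ exactly when the $x_i$ lie on no conic. Degenerate conics are included throughout.

**Three views.** Regard a $3\times3\times3$ tensor as a matrix $T(x)$ that depends linearly on $x$. The *trifocal* embeddings of $x\leftrightarrow x'\leftrightarrow x''$ represent the functionals $T\mapsto l'^\top T(x)l''$ with $l'\perp x'$ and $l''\perp x''$. If $x'\sim Hx$ and $x''\sim Gx$, they are annihilated by the 6-dimensional space
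$$\mathscr T_{H,G}=\{x\mapsto Hx\,w^\top-v\,(Gx)^\top:\ v,w\in\mathbb R^3\},$$
which determines $H,G$ up to scale [1, Proposition 2]. In [1] this is stated to be the whole nullspace for six general points. The exact criterion has one more exception than in two views.

**Proposition 1.** *Let $H,G$ be invertible and let $x_1,\dots,x_n$ be distinct points of the real projective plane. The trifocal embeddings of $x_i\leftrightarrow Hx_i\leftrightarrow Gx_i$ have nullspace $\mathscr T_{H,G}$ if and only if the points neither lie on a conic nor are the six pairwise intersections of four lines in general position.*

The symmetric case in the proof is dual to Tohăneanu's classification of line arrangements with a quadratic logarithmic vector field [10]. We give a direct argument.

*Proof.* Replacing $T(x)$ by $H^{-1}T(x)G^{-\top}$, we may take $H=G=I$. Both the nullspace and $\mathscr T_{I,I}$ then split into skew-symmetric and symmetric parts.

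A skew tensor has the form $T(x)=[Ax]_\times$. It is in the nullspace exactly when $x_i^\top Ax_i=0$ for all $i$, and it is in $\mathscr T_{I,I}$ exactly when $A$ is skew. So extra skew solutions exist exactly when the points lie on a conic. Assume from now on that they do not. In particular $n\ge6$.

A symmetric tensor corresponds to a quadratic map $q:\mathbb R^3\to\mathbb R^3$ through $l^\top T(x)l=x^\top q(l)$. It is in the nullspace exactly when $q$ maps each plane $x_i^\perp$ into itself. It is in $\mathscr T_{I,I}$ exactly when $q(l)=(v^\top l)l$ for some $v$. Suppose that $q$ is a solution not of this form. If $l$ represents the line through $x_i$ and $x_j$, then $q(l)\in x_i^\perp\cap x_j^\perp=\mathbb Rl$.

Suppose some $x_i$ lies on four such joining lines. The binary cubic $\det(l,q(l))$ on $x_i^\perp$ then has four distinct roots and vanishes identically. Hence
$$q(l)=(v^\top l)l+(x_i^\top l)Al$$
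for some $v$ and some non-scalar $A$. For $j\ne i$, invariance of $x_j^\perp$ makes $x_j$ an eigenvector of $A^\top$. The eigenvectors of a non-scalar $3\times 3$ matrix lie in the union of a projective line and a point. All $n$ points therefore lie on two lines, a contradiction.

Thus each point lies on at most three joining lines. No four points are collinear, since a point off their line would lie on four joining lines. It follows that $n\le7$. If $n=7$, every joining line contains three points, contrary to the Sylvester–Gallai theorem. If $n=6$, each point lies on exactly two three-point lines. There are then four such lines, and the points are their six intersections.

Conversely, such a configuration is projectively equivalent to $\{e_i,\ e_i-e_j\}$, where $e_1,e_2,e_3$ is the standard basis. For it, $q(l)=(l_1^2,l_2^2,l_3^2)$ is an extra solution. □

## 3. Optimization: the sharp condition for group-DPCP

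Let $\mathcal S\subset\mathbb R^D$ have dimension $d\ge1$ and codimension $c\ge1$, and let $B_\perp$ be an orthonormal basis of $\mathcal S^\perp$. The data are inlier groups $X_1,\dots,X_N$ and outlier groups $O_1,\dots,O_M$ in $\mathbb R^{D\times K}$, given without labels. Group-DPCP is the problem
$$\min_{B^\top B=I_c}\ f(B):=\sum_{i=1}^N\|X_i^\top B\|_F+\sum_{i=1}^M\|O_i^\top B\|_F.\tag{1}$$
Write $f_O$ for the second sum. Let $\operatorname{Sign}(A)=A/\|A\|_F$ for $A\neq0$ and $\operatorname{Sign}(0)=0$. The statistics of [1] are
$$\pi_X=\frac1N\min_{b\in\mathcal S,\ \|b\|=1}\sum_i\|X_i^\top b\|,\qquad \delta_O=\frac{\max f_O-\min f_O}{M},$$
$$\rho_O=\frac1M\sup_B\Big\|(I-BB^\top)\sum_iO_i\operatorname{Sign}(O_i^\top B)\Big\|_F,$$
with $B$ ranging over orthonormal matrices. We measure the error and the inlier noise by
$$\operatorname{dist}(B)=\|P_{\mathcal S}B\|_F,\qquad \xi=\frac1N\sum_i\|X_i^\top B_\perp\|_F,$$
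where $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$.

Assuming $\xi=0$ and outliers in general position, [1, Proposition 3] says that every global solution of (1) spans $\mathcal S^\perp$ if
$$M\sqrt{c\Big(\rho_O+\frac{\nu_O}{M}\min\{M,d/K\}\Big)^2+\delta_O^2}\;<\;N\pi_X,\qquad \nu_O=\max_i\|O_i\|_F.\tag{2}$$

### 3.1. Global optimality of (1)

For $\rho,\delta>0$ define
$$\Gamma(\rho,\delta)=\rho\,\frac{\tau}{\sin\tau},\qquad\tau=\min\Big\{\frac\delta\rho,\frac\pi2\Big\},$$
and put $\Gamma=0$ if $\rho\delta=0$. Note that $\Gamma$ is homogeneous of degree one.

**Proposition 2.** *For arbitrary data and every orthonormal $B$,*
$$f(B)-f(B_\perp)\ge\big(N\pi_X-M\Gamma(\rho_O,\delta_O)\big)\operatorname{dist}(B)-2N\xi.$$
*Consequently, if*
$$M\,\Gamma(\rho_O,\delta_O)<N\pi_X,\tag{3}$$
*every global solution of (1) has $\operatorname{dist}(B)\le 2N\xi/(N\pi_X-M\Gamma(\rho_O,\delta_O))$. In particular it spans $\mathcal S^\perp$ when $\xi=0$.*

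*Proof.* We use principal vectors and Grassmannian geodesics, as in [5, 8]. All quantities depend only on the range of $B$, so we may take its columns to be
$$\cos\theta_k\,e_k+\sin\theta_k\,u_k,\qquad \theta_k\in[0,\pi/2].\tag{4}$$
Here the $e_k$ are an orthonormal basis of $\mathcal S^\perp$, the $u_k$ with $\theta_k>0$ are orthonormal in $\mathcal S$, and the other $u_k$ are zero. Put $s=\operatorname{dist}(B)=\|\sin\theta\|$. The triangle inequality in $\mathbb R^c$ gives
$$\sum_i\|X_i^\top P_{\mathcal S}B\|_F\ge\Big(\sum_k\sin^2\theta_k\Big(\sum_i\|X_i^\top u_k\|\Big)^2\Big)^{1/2}\ge N\pi_Xs.\tag{5}$$
Also
$$\|X_i^\top B\|_F\ge\|X_i^\top P_{\mathcal S}B\|_F-\|X_i^\top B_\perp\|_F.\tag{6}$$
So the inliers contribute at least $N\pi_Xs-2N\xi$ to $f(B)-f(B_\perp)$.

For $t\in[0,1]$ let $B(t)$ be given by (4) with angles $t\theta_k$. Then $B(t)^\top\dot B(t)=0$ and $\|\dot B(t)\|_F=\|\theta\|$. Each $O_i^\top B(t)$ is analytic, so it vanishes either identically or at finitely many $t$. Outside a finite set, therefore,
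$$\Big|\frac{d}{dt}f_O(B(t))\Big|=\Big|\Big\langle\sum_iO_i\operatorname{Sign}(O_i^\top B(t)),\dot B(t)\Big\rangle\Big|\le M\rho_O\|\theta\|.$$
Integrating, and using the definition of $\delta_O$, we get
$$f_O(B_\perp)-f_O(B)\le M\min\{\rho_O\|\theta\|,\delta_O\}.$$

It remains to bound this minimum by $\Gamma s$, and we may assume $\rho_O\delta_O>0$. If every $\theta_k\le\tau$, concavity of the sine gives $s\ge\|\theta\|\sin\tau/\tau$, that is, $\rho_O\|\theta\|\le\Gamma s$. Otherwise $\tau<\pi/2$ and $\|\theta\|>\tau$. The same inequality applied to the smaller angles $\tau\theta/\|\theta\|$ gives $s\ge\sin\tau$. Hence $\delta_O=\rho_O\tau\le\Gamma s$. □

To compare (3) with (2), use $\tau^2/\sin^2\tau=\tau^2+\tau^2\cot^2\tau\le\tau^2+1$ and $\tau/\sin\tau\le\pi/2$. These give
$$\Gamma(\rho,\delta)\le\min\Big\{\sqrt{\rho^2+\delta^2},\ \frac\pi2\rho\Big\}.$$
Thus (2) implies (3). The factor $\sqrt c$, the term in $\nu_O$ and the general position hypothesis are all unnecessary. The left side of (2) is strictly larger than that of (3) whenever some outlier is nonzero, and it is at least $2\sqrt c/\pi$ times as large.

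For $K=c=1$, condition (3) likewise improves [6, Theorem 1], which has $\sqrt{(\rho_O+D/M)^2+\delta_O^2}$ in place of $\Gamma$. For $K=1$ and $\pi_X>0$, it also follows from the requirement $N\pi_X\ge3\sqrt d\,S_{\rm out}$ of [9], since their spectral statistic satisfies $M\rho_O\le\sqrt d\,S_{\rm out}$. The stronger hypotheses of [9] do give convergence of an algorithm, which we do not address.

### 3.2. Sharpness of (3)

We will use the following uniform law of large numbers [11, Lemma 2.4]. Suppose a bounded random function on a compact parameter set is almost surely continuous at each fixed parameter. Then its mean is continuous, and averages of independent copies converge to the mean uniformly, in probability.

**Proposition 3.** *Fix any $D,d,K$ and any inliers with $\xi=0$. Let $r,\Delta>0$ satisfy $\Gamma(r,\Delta)>N\pi_X$. Then there exist $M$ and outlier groups in general position, with $M\rho_O\le r$ and $M\delta_O\le\Delta$, for which $B_\perp$ is not a global solution of (1).*

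*Proof.* We design an outlier objective and then realize it by data.

*The objective.* Let $\tau=\min\{\Delta/r,\pi/2\}$, so that $N\pi_X\sin\tau<r\tau\le\Delta$. Choose a smooth non-increasing $\psi$ on $[0,\pi/2]$, constant near $0$ and near $[\tau,\pi/2]$, such that
$$\max|\psi'|<r,\qquad\max\psi-\min\psi<\Delta,\qquad\psi(0)-\psi(\tau)>N\pi_X\sin\tau.\tag{7}$$
Then $\psi(\alpha)=p(\cos^2\alpha)$ with $p$ smooth on $[0,1]$. By $C^1$ approximation we may replace $p$ by a polynomial and retain (7).

Fix a unit vector $e\in\mathcal S^\perp$ and put $\varphi(B)=p(\|B^\top e\|^2)$. If $\|B^\top e\|=\cos\alpha$, then $\varphi(B)=\psi(\alpha)$ and
$$\|(I-BB^\top)\nabla\varphi(B)\|_F=2|p'(\cos^2\alpha)|\sin\alpha\cos\alpha=|\psi'(\alpha)|.$$
Let $u\in\mathcal S$ attain $\pi_X$. Take an orthonormal basis of $\mathcal S^\perp$ containing $e$, and replace $e$ by $\cos\tau\,e+\sin\tau\,u$ to obtain $B_1$. The inlier term at $B_1$ equals $N\pi_X\sin\tau$, which is less than $\varphi(B_\perp)-\varphi(B_1)$.

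*An integral representation.* We adapt the classical inversion of the cosine transform by spherical harmonics [12]. For $o$ uniform on $\mathbb S^{D-1}$, the variable $z=\|B^\top o\|^2$ has the $\mathrm{Beta}(c/2,d/2)$ law. Let $J_k$ be the orthonormal polynomials of this law.

The function $o\mapsto J_k(\|B^\top o\|^2)$ is a spherical harmonic of degree $2k$. Indeed, it is a polynomial of that degree. It is orthogonal to every polynomial of lower degree, because averaging the latter over the stabilizer $O(c)\times O(d)$ of the range of $B$ gives a polynomial in $z$ of degree less than $k$.

Hence the degree $2k$ component of $o\mapsto\|B^\top o\|$ is $m_kJ_k(\|B^\top o\|^2)$, where $m_k=\mathbb E[\sqrt z\,J_k(z)]$. With $Z_{2k}$ the reproducing kernel of the harmonics of that degree,
$$\int\|B^\top o\|\,Z_{2k}(e,o)\,do=m_kJ_k(\|B^\top e\|^2).$$
By Rodrigues' formula and $k$ integrations by parts, whose boundary terms vanish, $m_k$ is a nonzero multiple of
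$$\int_0^1\Big(\frac{d^k}{dz^k}\sqrt z\Big)z^{k+c/2-1}(1-z)^{k+d/2-1}\,dz.$$
The integrand has constant sign, so $m_k\neq0$. Expanding $p$ in the $J_k$ now gives a polynomial $\omega$ with $\int\|B^\top o\|\,\omega(o)\,do=\varphi(B)$ for all orthonormal $B$. Adding a constant makes $\omega$ positive on the sphere, and changes this integral only by a constant.

*The outliers.* Let $\Lambda=\int\omega$. Draw $o$ with density $\omega/\Lambda$ and, independently, uniform unit vectors $w_2,\dots,w_K$. Put $O=\Lambda[o,\eta w_2,\dots,\eta w_K]$. At $\eta=0$ we have
$$\mathbb E\|O^\top B\|_F=\varphi(B)+\text{const},\qquad\mathbb E\,(I-BB^\top)O\operatorname{Sign}(O^\top B)=(I-BB^\top)\nabla\varphi(B).$$
The second identity follows by differentiating the first in directions orthogonal to the range of $B$. Both integrands are bounded and almost surely continuous at each $(B,\eta)$ with $\eta\in[0,1]$.

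Take a small $\eta>0$, and let the outliers be $M$ independent copies of $O/M$ with $M$ large. They are almost surely in general position. By the uniform law, with high probability the two corresponding sums are uniformly as close as we wish to the right sides above. The strict inequalities (7) then give $M\rho_O<r$, $M\delta_O<\Delta$ and $f(B_1)<f(B_\perp)$. □

The function $\Gamma$ is non-decreasing in both arguments, since it equals $\sup_{0<t\le\pi/2}\min\{\rho t,\delta\}/\sin t$. So for every noiseless inlier set, the bounds $M\rho_O\le r$ and $M\delta_O\le\Delta$ guarantee recovery if $\Gamma(r,\Delta)<N\pi_X$, and they do not if $\Gamma(r,\Delta)>N\pi_X$.

## 4. Random mismatches: breakdown and balancing

### 4.1. The threshold for homographic embeddings

We identify $B$ with a $3\times3$ matrix $A$ of unit Frobenius norm. Let $H$ be invertible with $\|H\|_F=1$. The inliers are independent draws from a law with $x'\sim Hx$. The mismatches are independent draws from a product law $\mu\otimes\nu$. These laws are fixed and have bounded support, and they absorb any normalization of coordinates chosen in advance.

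Let $a(A)$ and $g(A)$ be the means of $\|\Psi(x')Ax\|$ for an inlier and for a mismatch. We call the model *non-degenerate* if $a$ vanishes only on $\mathbb RH$ and $g$ vanishes only at $0$. This holds whenever the image points have densities. Define
$$\lambda^*=\inf\Big\{\frac{a(A)}{g(H)-g(A)}:\ \|A\|_F=1,\ g(A)<g(H)\Big\},\qquad\zeta(A)=\mathbb E\|A^\top w\|,$$
where $w$ is uniform on $\mathbb S^2$.

**Proposition 4.** *In a non-degenerate model, $0<\lambda^*<\infty$. Let $N,M\to\infty$ with $M/N\to\lambda\in[0,\infty]$.*

1. *If $\lambda<\lambda^*$, then with probability tending to one the only global solutions of (1) are $\pm H$.*
2. *If $\lambda>\lambda^*$, then with probability tending to one $H$ is not a global solution.*
3. *If $\lambda=\infty$, the global solutions approach the set of rank-one matrices, in probability.*

*If moreover all first-view points are unit vectors and the second-view points of the inliers have law $\nu$, then*
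$$\lambda^*\le\frac{\kappa(H)}{2\zeta(H)-1},\tag{8}$$
*where $\kappa$ is the condition number. For a multiple of a rotation the right side is $3+2\sqrt3$.*

*Proof.* Let $\|A\|_F=1$, with singular values $\sigma_1\ge\sigma_2\ge\sigma_3$. Jensen's inequality gives
$$\zeta(A)=\mathbb E\Big(\sum_k\sigma_k^2w_k^2\Big)^{1/2}\ge\mathbb E\sum_k\sigma_k^2|w_k|=\frac12,$$
with equality only if $A$ has rank one. Draw $\tilde x\sim\mu$ independently of $w$ and put $\hat A=(A\tilde x)(A^\top w)^\top$. Then $\hat Ax=(w^\top Ax)A\tilde x$. With $m_A=\mathbb E\|A\tilde x\|>0$, independence of the two points of a mismatch gives
$$\mathbb E\,g(\hat A)=\tfrac12m_A\,g(A),\qquad\mathbb E\|\hat A\|_F=m_A\,\zeta(A).\tag{9}$$
Let $g_{\min}>0$ be the minimum of $g$ on the unit sphere. Since $g(\hat A)\ge g_{\min}\|\hat A\|_F$, we obtain
$$g(A)\ge2\zeta(A)\,g_{\min}.$$
Thus every minimizer of $g$ has rank one, and $\lambda^*<\infty$.

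Claim 3 follows because $f/M\to g$ uniformly when $\lambda=\infty$. Claim 2 follows from the law of large numbers at $H$ and at a fixed $A$ with $a(A)/\lambda+g(A)<g(H)$.

For claim 1, let $A\ne\pm H$ and choose its sign so that $\langle A,H\rangle\ge0$. Write $A=H+tE$ with $\|E\|_F=1$ and $0<t\le\sqrt2$. The distance from $A$ to $\mathbb RH$ is at least $t/\sqrt2$. Since $a$ is a seminorm with kernel $\mathbb RH$, we have $a(A)\ge a_0t$ for a constant $a_0>0$. As $g$ is Lipschitz, this proves $\lambda^*>0$. For $\lambda<\lambda^*$ it also gives
$$\frac{a(A)+\lambda(g(A)-g(H))}{t}\ge\Big(1-\frac\lambda{\lambda^*}\Big)a_0>0.$$
For any group $X$, the quotient $(\|X^\top\operatorname{vec}(H+tE)\|-\|X^\top\operatorname{vec}H\|)/t$ is bounded by $\|X\|_F$ and extends continuously in $(t,E)$ to $t=0$. By the uniform law, $(f(A)-f(H))/(Nt)$ converges uniformly to the left side above. This proves claim 1.

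Finally, homogeneity gives $a(A)\ge\lambda^*(g(H)\|A\|_F-g(A))$ for every matrix $A$. Substitute $A=\hat H$ and take expectations. Under the extra hypotheses, with $(x,x')$ an inlier,
$$\mathbb E\,a(\hat H)=\tfrac12\mathbb E\big[\|Hx\|\,\|\Psi(x')H\tilde x\|\big]\le\tfrac12\sigma_1(H)\,g(H).$$
Together with (9) and $m_H\ge\sigma_3(H)$ this yields (8). A multiple of a rotation has $\kappa=1$ and $\zeta=1/\sqrt3$. □

The proof shows that $\delta_O$ has a positive limit for homographic embeddings, whereas it tends to zero for spherical outliers. So (2) and (3) can hold only for bounded $M/N$, and claim 2 shows that the obstruction lies in problem (1) itself. For a rotation under the hypotheses of (8), any limiting outlier fraction above $\sqrt3/2\approx86.6\%$ causes failure, whatever the distribution of the points.

### 4.2. Balanced group-DPCP

Problem (1) fails because the expected cost of a mismatch depends on the candidate model. We now choose weights that nearly remove this dependence.

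**The model.** Let $X(x,x')\in\mathbb R^{D\times K}$ be any embedding with $\|X\|_F\le1$. Put $L=N+M$ with $M\ge1$, and fix arbitrary points $x_1,\dots,x_L$ and $x_1',\dots,x_L'$. We observe the unlabeled pairs $x_i\leftrightarrow x'_{\sigma(i)}$, where $\sigma$ fixes $1,\dots,N$ and permutes the other indices uniformly at random. The inlier groups are $X_i=X(x_i,x_i')$ for $i\le N$. By conditioning on the points, this includes mismatches drawn from any product law.

**The objective.** Let $r_{ij}(B)=\|X(x_i,x_j')^\top B\|_F$. Fix $0<\gamma\le1$ and $0<\beta\le1/4$. Let $\Omega$ be the compact set of orthonormal $B$ for which every row and column of $r(B)$ has at most $\beta L$ entries below $\gamma$. For $h\in\{\gamma,1\}$ put
$$R_{ij}(B)=\min\{r_{ij}(B)/h,\,1\}.$$
Let $W_{ij}(B)=a_ib_jR_{ij}(B)$, where the positive weights $a_i,b_j$ depend on $B$ and make every row and column mean equal to one. The balanced problem is
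$$\min_{B\in\Omega}\ \sum_{i=1}^LW_{i\sigma(i)}(B).\tag{10}$$
Both $\Omega$ and the objective are determined by the observed pairs. For $h=1$ no residual is clipped, and the objective is a reweighting of (1).

The scaling is that of Sinkhorn and Knopp [13], which is used in vision to compute assignments [14]. Here it serves as a multiplicative form of Hoeffding's double centering of permutation statistics [15]. Unlike additive centering, it preserves zero residuals.

**Proposition 5.** *There are an absolute constant $C_0$ and a constant $C=C(\gamma,D)$ with the following property. Suppose that $B_\perp\in\Omega$, that $u\ge1$ satisfies*
$$C\sqrt{u(N+M)}\le N\pi_X,\tag{11}$$
*and that either*

*(a) $h=\gamma$ and $\beta\le\pi_X/C_0$, or*

*(b) $h=1$ and $M\ge CN/\pi_X$.*

*Then with probability at least $1-e^{-u}$ every global solution of (10) satisfies $\operatorname{dist}(B)\le C\xi/\pi_X$. In particular it spans $\mathcal S^\perp$ when $\xi=0$.*

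The proof needs bounds on the scaling that do not depend on $L$. For an $L\times L$ matrix let $\|Y\|_\infty=\max|Y_{ij}|$ and $\|Y\|_2=\|Y\|_F/L$. Let $\|Y\|_*$ be the largest mean of $|Y_{ij}|$ along a row or column. Let $\mathcal R_\varepsilon$ be the set of matrices with entries in $[0,1]$ that have at most $L/4$ entries below $\varepsilon$ in each row and column.

**Lemma.** *Every $R\in\mathcal R_\varepsilon$ has a unique balanced scaling $W=(a_ib_jR_{ij})$, and $R\mapsto W$ extends smoothly to a neighborhood of each such $R$. For a constant $C_\varepsilon$ depending only on $\varepsilon$,*
$$C_\varepsilon^{-1}\le a_ib_j\le C_\varepsilon,\qquad\|\mathrm dW[E]\|\le C_\varepsilon\|E\|,\qquad\|\mathrm d^2W[E,F]\|_\infty\le C_\varepsilon\|E\|_\infty\|F\|_\infty.$$
*The middle bound holds in each of the three norms.*

*Proof.* A zero submatrix of $R$ has at most $L/4$ rows and $L/4$ columns, so $R$ is fully indecomposable. Such a matrix has positive balancing weights, unique up to $(a,b)\mapsto(ta,b/t)$ [13].

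Normalize the $\lceil2L/3\rceil$-th smallest $a_i$ to be $1$, and let $m$ be the $\lceil2L/3\rceil$-th smallest $b_j$. Each column has at least $L/12$ entries with $a_i\ge1$ and $R_{ij}\ge\varepsilon$. Hence $b_j\le12/\varepsilon$, and similarly $a_i\le12/(\varepsilon m)$. The entries of $W$ on $\{a_i\le1\}\times\{b_j\le m\}$ sum to at least $L^2/3$ and to at most $mL^2$, so $m\ge1/3$. The lower bounds follow from $a_i\max_jb_j\ge1$ and $b_j\max_ia_i\ge1$.

Next suppose that $V_{ij}=\alpha_i+\alpha'_j$ and that $W\circ V+Y$ has zero row and column sums, where $\circ$ is the entrywise product. We may take $\alpha$ to have mean zero. Let $P=W/L$, and let $y,y'$ be the vectors of row and column means of $Y$. Then $\alpha+P\alpha'=-y$ and $\alpha'+P^\top\alpha=-y'$, so
$$\alpha=PP^\top\alpha+Py'-y.$$
Any two rows of $R$ are both at least $\varepsilon$ in at least $L/2$ columns. Therefore $PP^\top=\eta\mathbf 1\mathbf 1^\top/L+(1-\eta)P'$, with $P'$ doubly stochastic and $\eta=\eta(\varepsilon)>0$. Doubly stochastic matrices do not increase Euclidean or maximum norms, so $\|\alpha\|\le(\|y\|+\|y'\|)/\eta$ in both. Consequently
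$$\|V\|_2\le C_\varepsilon\|Y\|_2,\qquad\|V\|_\infty\le C_\varepsilon\|Y\|_*\le C_\varepsilon\|Y\|_\infty.\tag{12}$$

Write $W=e^U\circ R$ entrywise, with $U_{ij}=\log a_i+\log b_j$. Balancing imposes $2L-1$ equations on the $2L-1$ parameters of $U$. Their linearization is injective by (12), so the implicit function theorem gives smoothness. Differentiation yields
$$\mathrm dW[E]=W\circ \mathrm dU[E]+e^U\circ E,$$
$$\mathrm d^2W[E,F]=W\circ \mathrm d^2U[E,F]+W\circ \mathrm dU[E]\circ \mathrm dU[F]+e^U\circ\big(\mathrm dU[E]\circ F+\mathrm dU[F]\circ E\big).$$
Both matrices have zero row and column sums. Applying (12) to $\mathrm dU$ and then to $\mathrm d^2U$ proves the bounds. □

*Proof of Proposition 5.* Put $\varepsilon=\gamma/h$. For $B\in\Omega$ we have $R(B)\in\mathcal R_\varepsilon$, and convex combinations of three such matrices lie in $\mathcal R_{\varepsilon/3}$. Let $C_1=C_{\varepsilon/3}\ge1$, which is absolute in case (a). The symbol $C'$ denotes constants depending only on $\gamma$ and $D$.

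Take $B\in\Omega$ with $s=\operatorname{dist}(B)>0$. By (4) we may choose the basis $B$ of its range so that $t:=\|B-B_\perp\|_F\le\sqrt2s$. Put $m=\min\{1,s/h\}$ and $\Delta=W(B)-W(B_\perp)$. Then
$$\|R(B)-R(B_\perp)\|_\infty\le\sqrt2\,m,\qquad s\le\sqrt D\,m.$$
We bound the objective difference $\sum_i\Delta_{i\sigma(i)}$ in three parts.

*The inliers.* The numbers $z_i=\|X_i^\top P_{\mathcal S}B\|_F$ are at most $s$, so $\min\{z_i/h,1\}\ge z_i/\max\{h,s\}$. Now (5), (6) and the bounds on the weights give
$$\sum_{i\le N}\Delta_{ii}\ge\frac{N\pi_Xm}{C_1}-\frac{2C_1N\xi}{h}.\tag{13}$$

*The mean of the mismatches.* Since $\Delta$ has zero row and column sums,
$$\mathbb E\sum_{i>N}\Delta_{i\sigma(i)}=\frac1M\sum_{i,j>N}\Delta_{ij}=\frac1M\sum_{i,j\le N}\Delta_{ij}.\tag{14}$$
In case (b), the Lemma bounds the absolute value of (14) by $\sqrt2C_1mN^2/M$. In case (a), $R(B)$ and $R(B_\perp)$ differ in at most $2\beta L$ entries of each row and column, so $\|\Delta\|_*\le2\sqrt2C_1\beta m$. Using the smaller of the two blocks in (14) gives the bound
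$$\frac{\min\{M,N\}L}{M}\|\Delta\|_*\le4\sqrt2\,C_1\beta Nm.$$
For large enough $C_0$ and $C$, the bound is at most $N\pi_Xm/(4C_1)$ in either case.

*The fluctuation of the mismatches.* Put
$$Z(F)=\sum_{i>N}F_{i\sigma(i)}-\frac1M\sum_{i,j>N}F_{ij},$$
and let $\mathcal F$ be the deterministic family of all the matrices $\Delta/t$. Its members satisfy $\|F\|_\infty\le C'$. We claim that, with probability at least $1-e^{-u}$,
$$\sup_{F\in\mathcal F}|Z(F)|\le C'\sqrt{uL}.\tag{15}$$

We first cover $\mathcal F$. Write $B=B_\perp+tE$ with $\|E\|_F=1$, and let $Q(t,E)=(R(B_\perp+tE)-R(B_\perp))/t$. On all of $\mathbb R^{D\times c}$, the function $hR_{ij}=r_{ij}-(r_{ij}-h)_+$ is a difference of convex 1-Lipschitz functions. Thus $hQ=Q^1-Q^2$, where every entry of $Q^1$ and $Q^2$ lies in $[-1,1]$, is 1-Lipschitz in $E$, and is non-decreasing in $t$.

Given $0<\vartheta\le1$, partition the sphere of directions $E$ into at most $(C'/\vartheta)^{Dc}$ cells of diameter at most $\vartheta$. In each cell fix a point $E_0$. Subdivide according to the value of $t$, to accuracy $\vartheta$. Subdivide further according to the mean entries of $Q^1(t,E_0)$ and $Q^2(t,E_0)$, to accuracy $\vartheta^2$. For two parameters in one resulting cell, monotonicity gives
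$$\|Q^k(t,E_0)-Q^k(t',E_0)\|_2^2\le2\vartheta^2,\qquad k=1,2.$$
Within a cell, therefore, $Q$ varies by at most $C'\vartheta$ in $\|\cdot\|_2$, and $R(B)$ varies by at most $C'\vartheta$ in $\|\cdot\|_\infty$. Since
$$\frac\Delta t=\int_0^1\mathrm dW_{(1-v)R(B_\perp)+vR(B)}[Q]\,dv,$$
the two derivative bounds of the Lemma show that $\Delta/t$ varies by at most $C'\vartheta$ in $\|\cdot\|_2$. Hence for each $k\ge0$ the family $\mathcal F$ contains a $2^{-k}$-net in that norm with at most $e^{C'(k+1)}$ elements.

Bernstein's inequality for permutations [16, Theorem 4.3] states that
$$\mathbb P(|Z(F)|\ge z)\le4\exp\Big(-\frac{z^2}{16(\theta_0v_F+z\|F\|_\infty/3)}\Big),\qquad v_F=\frac1M\sum_{i,j>N}F_{ij}^2,$$
with $\theta_0=\frac52\ln3-\frac23$. By Cauchy–Schwarz, $v_F\le L\|F\|_\infty\|F\|_2$.

Decompose $F\in\mathcal F$ along its nearest net points for $k=0,\dots,k_0$, where $k_0=\lceil2\log_2L\rceil$. The $k$-th increment has at most $e^{C'(k+1)}$ possible values, each with $\|\cdot\|_\infty\le C'$ and $\|\cdot\|_2\le C'2^{-k}$. The remainder $F'$ satisfies $|Z(F')|\le2L^2\|F'\|_2\le2$. A union bound at each level gives
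$$\mathbb E\sup_{\mathcal F}|Z|\le2+C'\sum_{k=0}^{k_0}\Big(\sqrt{L2^{-k}(k+1)}+k+1\Big)\le C'\sqrt L.$$
A function of $\sigma$ that changes by at most $\ell$ under a transposition exceeds its mean by more than $\ell\sqrt{2Mu}$ with probability at most $e^{-u}$. This is Azuma's inequality applied as in Maurey [17]. Our supremum has $\ell\le C'$, which proves (15).

*Conclusion.* On the event (15), condition (11) with $C$ large gives $|Z(\Delta)|\le C'\sqrt{uL}\,t\le N\pi_Xm/(4C_1)$ for all $B\in\Omega$. Combining this with (13) and the bound on (14),
$$\sum_i\Delta_{i\sigma(i)}\ge\frac{N\pi_Xm}{2C_1}-\frac{2C_1N\xi}{h}.$$
At a global solution the left side is at most zero. Since $s\le\sqrt D\,m$, the result follows. □

**Application to homographies.** The hypothesis $B_\perp\in\Omega$ follows from a spread condition on the images. Use unit vectors and $\Psi(x')=[x']_\times/\sqrt2$. Suppose that in each image at most $\beta L$ points lie within angle $\phi$ of any line through the origin. If $\|A\|_F=1$ and $\kappa(A)\le\kappa$, then
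$$\|x'\times Ax\|\ge\sigma_3\sin\angle(x',Ax),\qquad\|x'\times Ax\|\ge\frac{\sigma_2\sigma_3}{\sigma_1}\sin\angle(A^{-1}x',x).$$
The second inequality uses $Ay\times Ax=\operatorname{cof}(A)(y\times x)$. Both coefficients are at least $1/(\sqrt3\kappa^2)$. So with $\gamma=\sin\phi/(\sqrt6\kappa^2)$, the set $\Omega$ contains every homography of condition number at most $\kappa$.

The same $\gamma$ works for epipolar embeddings with $c=3$. Indeed, the residual of $\mathscr F_A$ is at least $\|x'\times Ax\|$, as one sees by testing against $[v]_\times A$ with $v$ a unit vector along $x'\times Ax$.

Suppose now that $\pi_X$ stays bounded below and that the spread condition holds with fixed $\phi$ and fixed $\beta\le\pi_X/C_0$. Then case (a) covers every $M$ up to a constant multiple of $N^2$. Case (b) covers the range from a large multiple of $N$ to a small multiple of $N^2$ without any clipping.

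### 4.3. Optimality of the order $N^2$

The error bound in Proposition 5 does not grow with $M$. A standard second moment argument, of the kind used in [18], shows that no estimator can keep this property beyond order $N^2$.

**Proposition 6.** *Fix $\xi_0\in(0,1)$. Given a rotation $H$, draw independent pairs with $x$ uniform on $\mathbb S^2$. For the $N$ inliers let $x'$ be uniform in the cap of angular radius $\xi_0$ about $Hx$. For the $M$ mismatches let $x'$ be uniform on $\mathbb S^2$ and independent of $x$. List the pairs in random order. If $M/N^2\to\infty$, the total variation distance between the laws of the data for any two rotations tends to zero.*

*Proof.* Let $\mathbb P_0$ be the law of $L$ mismatches. The density $\ell$ of an inlier relative to a mismatch satisfies $\mathbb E_0\ell=1$ and $\mathbb E_0\ell^2=v$, where $1/v$ is the normalized area of the cap. The likelihood ratio of the data is the average of $\prod_{i\in I}\ell(x_i,x_i')$ over subsets $I$ of size $N$. For independent uniform subsets $I,I'$, its second moment is
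$$\mathbb E\,v^{|I\cap I'|}\le\sum_k\binom Nk(v-1)^k\Big(\frac NL\Big)^k\le e^{vN^2/L}\to1.$$
So the distance from each law to $\mathbb P_0$ tends to zero. □

In this model $\xi\le\xi_0$ for the homographic embedding. As $N\to\infty$, the spread condition and a positive lower bound on $\pi_X$ hold with probability tending to one, with constants independent of small $\xi_0$. Yet when $M/N^2\to\infty$, no estimator can tell two fixed rotations apart. For small $\xi_0$, none can therefore guarantee an error $O(\xi_0)$ with high probability.

## 5. Discussion

Condition (3) settles, up to equality, what upper bounds on $M\rho_O$ and $M\delta_O$ imply about exact recovery by group-DPCP. Applied to two-view homographic embeddings with non-degenerate random mismatches, the method has a linear outlier threshold, because mismatches favor matrices of rank one. Balancing the residuals gives the quadratic order for well-spread points and well-conditioned homographies, and this order is optimal at a fixed noise level.

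We have not optimized the constants of Proposition 5, and we give neither a convergent algorithm for (10) nor experiments. A direct evaluation of its objective uses all $L^2$ residuals. It remains to find a fast solver with the same guarantee, and to determine the breakdown of the unbalanced problem for epipolar and trifocal embeddings.

## References

[1] T. Ding, Y. Yang, Z. Zhu, D. P. Robinson, R. Vidal, L. Kneip, and M. C. Tsakiris, "Robust homography estimation via dual principal component pursuit," in *IEEE Conference on Computer Vision and Pattern Recognition*, 2020.

[2] R. Hartley and A. Zisserman, *Multiple View Geometry in Computer Vision*. Cambridge University Press, 2003.

[3] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Communications of the ACM*, vol. 24, pp. 381–395, 1981.

[4] M. C. Tsakiris and R. Vidal, "Dual principal component pursuit," *Journal of Machine Learning Research*, vol. 19, no. 18, pp. 1–50, 2018.

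[5] G. Lerman and T. Zhang, "$\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers," *Constructive Approximation*, vol. 40, pp. 329–385, 2014.

[6] Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal, and M. C. Tsakiris, "Dual principal component pursuit: Probability analysis and efficient algorithms," arXiv:1812.09924. Preliminary version in *Neural Information Processing Systems*, 2018.

[7] T. Ding, Z. Zhu, R. Vidal, and D. P. Robinson, "Dual principal component pursuit for robust subspace learning: Theory and algorithms for a holistic approach," in *International Conference on Machine Learning*, pp. 2739–2748, 2021.

[8] T. Maunu, T. Zhang, and G. Lerman, "A well-tempered landscape for non-convex robust subspace recovery," *Journal of Machine Learning Research*, vol. 20, pp. 1–59, 2019.

[9] G. Lerman, K. Li, T. Maunu, and T. Zhang, "Global convergence of iteratively reweighted least squares for robust subspace recovery," arXiv:2506.20533.

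[10] Ş. Tohăneanu, "Projective duality of arrangements with quadratic logarithmic vector fields," arXiv:1405.2122.

[11] W. K. Newey and D. McFadden, "Large sample estimation and hypothesis testing," in *Handbook of Econometrics*, vol. 4, 1994.

[12] H. Groemer, *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

[13] R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific Journal of Mathematics*, vol. 21, pp. 343–348, 1967.

[14] P.-E. Sarlin, D. DeTone, T. Malisiewicz, and A. Rabinovich, "SuperGlue: Learning feature matching with graph neural networks," in *IEEE Conference on Computer Vision and Pattern Recognition*, 2020.

[15] W. Hoeffding, "A combinatorial central limit theorem," *Annals of Mathematical Statistics*, vol. 22, pp. 558–566, 1951.

[16] B. Bercu, B. Delyon, and E. Rio, *Concentration Inequalities for Sums and Martingales*. Springer, 2015. The inequality is also stated in M. Albert, "Concentration inequalities for randomly permuted sums," arXiv:1805.03579, Theorem 1.5.

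[17] B. Maurey, "Construction de suites symétriques," *Comptes Rendus de l'Académie des Sciences de Paris*, vol. 288, pp. A679–A681, 1979.

[18] L. Addario-Berry, N. Broutin, L. Devroye, and G. Lugosi, "On combinatorial testing problems," *Annals of Statistics*, vol. 38, pp. 3063–3092, 2010.
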